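\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1:}\ }

\title{A global orthogonal decomposition of the Fisher-Rao distance in infinite dimensional non-parametric information geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orthogonal decomposition $T_fM=S\oplus S^\perp$ of Cheng and Tong splits an infinitesimal change of a density $f$ into a covariate part, measured by the Covariate Fisher Information Matrix $\G_f$, and a residual part. This paper proves a {\it Global Orthogonal Decomposition}, valid for changes of any size.

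Let $f$ and $q$ be smooth positive densities with $\G_f,\G_q\preceq K$. We show that there is exactly one vector $w$ for which the squared Fisher-Rao distance from $f$ to $q$ equals $w^TKw$ plus the squared {\it residual distance} from $f$ to $q(\cdot-w)$. Both distances are computed within the information bound $K$, and the second uses only paths tangent to $S^\perp$. The identity has no remainder, and the tangent space theorem is its first-order limit. If $\G_f,\G_q\preceq K/2$, the distance being decomposed is the ordinary Fisher-Rao distance and $w$ has a closed form.

Furthermore, under a bound on the {\it G-entropy} $\Tr(\G_f)$, we identify the residual distance with the distance of an explicit Riemannian metric. Finally, we find the exact asymptotic minimax risk for a location parameter under residual perturbations. It is the {\it Covariate Cram\'er-Rao Lower Bound} plus a term proportional to $\G_f^{-1}-K^{-1}$.
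\end{abstract}

\section{Introduction}

\subsection{From Tangent Vectors to Pairs of Densities}

In non-parametric information geometry, the probability density functions (pdfs) on $\R^n$ form an infinite dimensional manifold $M$ carrying the Fisher-Rao metric $g_f$. Cheng and Tong \cite{CT} organize this geometry around the {\it Covariate Subspace} $S=\{w\cdot\nabla f: w\in\R^n\}$ and its orthogonal complement, the {\it Residual Subspace} $S^\perp$. Their main result \cite[Theorems 1--3]{CT} is that each tangent vector $h$ has a unique splitting, with $\varepsilon\in S^\perp$,
\begin{equation}\label{local}
h=w\cdot\nabla f+\varepsilon,\qquad \G_fw=v_h,\qquad g_f(h,h)=w^T\G_fw+g_f(\varepsilon,\varepsilon).
\end{equation}
Here $\G_f=\int\nabla f\,\nabla f^T/f$ is the Covariate Fisher Information Matrix (cFIM) and $v_h=\int h\nabla f/f$ is the cross-information vector. The trace $H_G(f)=\Tr(\G_f)$ is the G-entropy \cite[Theorem 4]{CT}.

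Statement \eqref{local} lives in one tangent space, so it does not compare two distinct pdfs. We remove this restriction. Write $\tau_af=f(\cdot+a)$. Among the pdfs whose cFIM is at most $K$, let $D_K$ be the Fisher-Rao path distance, and let $D_K^\perp$ be the same distance using only paths tangent to $S^\perp$. We prove that for {\it any} two such pdfs there is a unique $w\in\R^n$ with
\[
D_K(f,q)^2=w^TKw+D_K^\perp(f,\tau_{-w}q)^2 .
\]

Briefly, the gains are as follows. (i) Existence, uniqueness, the normal equation and the Pythagorean identity in \eqref{local} all hold at arbitrary distance, and \eqref{local} is recovered as $q\to f$. (ii) The residual distance, which is an infimum over paths in infinite dimensions, is obtained from $D_K$ by a maximization over $\R^n$. (iii) The G-entropy appears as a coefficient in an exact formula for the residual distance. (iv) The Covariate Cram\'er-Rao Lower Bound (CRLB) of \cite{CT} acquires a sharp minimax counterpart.

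\subsection{Finite Dimensional Geometry and Earlier Work}

Let us recall what is known. The map $f\mapsto2\sqrt f$ sends $M$ isometrically into a sphere of radius $2$ in $L^2$. The ordinary Fisher-Rao distance is therefore
\[
d_{FR}(f,q)=2\arccos\int\sqrt{fq}\,dx .
\]
Mielke \cite{Mi} discusses the path distances induced on subsets, including translation families. Vishwakarma and Subrahamanian Moosath \cite{VM} point out that the theory of \cite{CT} is local. They construct a global pseudo-metric by projections, whereas we split the Fisher-Rao distance itself. The classical global Pythagorean theorem \cite{AN} concerns divergences and flat families.

The closest results come from sub-Riemannian geometry. On a principal bundle whose fibres carry one fixed bi-invariant metric, a Riemannian geodesic is a sub-Riemannian geodesic combined with a uniform motion along the fibre (Montgomery \cite[Theorem 11.8]{Mo}). Godoy Molina and Grong \cite[Theorems 2.5 and 2.7]{GG} extend this to totally geodesic fibres, and show that this hypothesis is necessary for the two kinds of geodesics to have the same projections. For the action of translations, the hypothesis would say that $\G_f$ does not depend on $f$, which is false. To our knowledge, no global form of \eqref{local} has been available.

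Several of our tools have precedents. The relation between $g_f$ and the form $\Lambda_K$ of Section 2 is that of a Cheeger deformation \cite{Ch}, read backwards. Changing a length problem by perturbations on a very fine scale is an idea of Nash \cite{Na}, and it underlies the vanishing distances of Michor and Mumford \cite{MM}. Squared sub-Riemannian distances are expressed as suprema in Li's work on step-two groups \cite{Li}. A general framework for infinite dimensional sub-Riemannian geometry is given in \cite{GMV}.

\subsection{The Non-Parametric Manifold and Its Paths}

Let $M$ be the set of smooth, strictly positive pdfs on $\R^n$ with $H_G(f)<\infty$.\footnote{Decay at infinity, assumed in \cite{CT}, may be added to this definition. Every construction below preserves it.} Thus $u_f=2\sqrt f$ lies in $H^1(\R^n)$ and $\G_f=\int\nabla u_f\nabla u_f^T$. This matrix is positive definite, because a non-zero $L^2$ function cannot be constant along a direction. We write $\|\cdot\|$ for the $L^2$ norm, $\|h\|_f^2=g_f(h,h)=\int h^2/f$, and $|a|_K^2=a^TKa$. For $c\in\R^n$ put
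\begin{equation}\label{Q}
Q_f(h,c)=\|h+c\cdot\nabla f\|_f^2=\|h\|_f^2+2c\cdot v_h+c^T\G_fc .
\end{equation}

\begin{definition}{\bf (Paths and Residual Paths)}
A path is a family $(p_t)$ in $M$, indexed by a compact interval ($[0,1]$ by default), such that $u_t=2\sqrt{p_t}$ is absolutely continuous in $L^2$ and $\sup_tH_G(p_t)<\infty$. For almost every $t$ it has velocity $\dot p_t=u_t\dot u_t/2$, speed $\|\dot p_t\|_{p_t}=\|\dot u_t\|$ and cross-information $v_t=\int\dot u_t\nabla u_t$. Its length and energy are the integrals of the speed and of its square. It is {\bf residual} if $\dot p_t\in S^\perp$, that is $v_t=0$, for almost every $t$.
\end{definition}

Since $u_t$ is weakly continuous in $H^1$, these quantities are measurable in $t$. We use three elementary rules.
\begin{itemize}
\item[(P1)] A path can be run at constant speed on $[0,1]$, and it stays residual if it was. Its energy is then its squared length.
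\item[(P2)] If $a_t\in\R^n$ is absolutely continuous, then $\tau_{a_t}p_t$ is a path with the same cFIM as $p_t$ and with velocity $\tau_{a_t}(\dot p_t+\dot a_t\cdot\nabla p_t)$.
\item[(P3)] Suppose countably many paths are laid end to end, with summable lengths and uniformly bounded G-entropy. If the square roots of their endpoints converge in $L^2$ to $\sqrt q$, where $q\in M$, they form one path ending at $q$. It suffices to run the $k$-th path for time $2^{-k}$.
\end{itemize}
The next two lemmas collect consequences of the classical convexity of Fisher information.

\begin{lemma}\label{mix}{\bf (Mixtures)}
\begin{enumerate}
\item[(a)] A convex combination of two paths, with fixed weights, is a path. Its cFIM and its values of $Q$ are at most the same combination of those of the two paths.
\item[(b)] For $f,q\in M$, the segment $(1-\sigma)f+\sigma q$, $0\le\sigma\le1$, is a path with speed at most $\|\sqrt f-\sqrt q\|/\sqrt{\sigma(1-\sigma)}$.
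\item[(c)] For $q\in M$ and $q_a=(\tau_aq+\tau_{-a}q)/2$, we have $\|\sqrt{q_a}-\sqrt q\|=o(|a|)$ as $a\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{heat}{\bf (Gaussian Smoothing)}
For $r>0$ let $f^r$ be the convolution of $f\in M$ with $N(0,r^2I)$, and put $f^0=f$.
\begin{enumerate}
\item[(a)] $\G_{f^r}\preceq(\G_f^{-1}+r^2I)^{-1}$.
\item[(b)] If $(p_t)$ is a path and $r>0$, then $(p_t^r)$ is a path, its cFIM is continuous in $t$, and $Q_{p_t^r}(\dot p_t^r,c)\le Q_{p_t}(\dot p_t,c)$.
\item[(c)] On each interval $[0,r_0]$, the family $r\mapsto f^r$ is a path, and
$Q_{f^r}(\partial_rf^r,c)\le c^T\G_fc+H_G(f)$.
\end{enumerate}
\end{lemma}
Part (a) is the matrix form of Stam's inequality \cite{Sta}.

\subsection{Three Obstacles to a Global Decomposition}

\begin{enumerate}
\item {\bf The Geometric Obstacle: No Orthogonal Coordinates.}
One might hope to write $M$ as a product of translation orbits and leaves tangent to $S^\perp$. No such product exists, since Theorem \ref{explicit} shows that any two pdfs are joined by a residual path.

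\item {\bf The Dimensional Obstacle: The Identity Fails in Parametric Families.}
Take $K=1$ and restrict all paths to the family $N(\mu,\sigma^2)$, $\sigma\ge1$. Residual paths then keep $\mu$ fixed. For $f=N(0,4)$ and $q=\tau_af$, the identity would give squared distance $a^2$, although the squared distance is at most $a^2/4$. The proof must use directions outside the family.

\item {\bf The Analytic Obstacle: No Shortest Residual Path.}
The infimum defining the residual distance is in general not attained (Theorem \ref{explicit}). We therefore work with minimizing sequences throughout.
\end{enumerate}

\section{Fisher-Rao Distance Decomposition}

\subsection{Information Budgets and the Residual Distance}

\begin{definition}{\bf (Information Budget)}
A budget is a compact convex set $\cK$ of positive semidefinite $n\times n$ matrices. Put
\[
M_\cK=\{f\in M:\ \G_f\preceq K\text{ for some }K\in\cK\}.
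\]
For $f,q\in M_\cK$, let $D_\cK(f,q)$ be the infimum of the lengths of paths in $M_\cK$ from $f$ to $q$. The {\bf residual distance} $D^\perp_\cK(f,q)$ is the infimum over the residual ones. When $\cK=\{K\}$ we write $M_K$, $D_K$ and $D_K^\perp$.
\end{definition}

Both distances are unchanged when $f$ and $q$ are translated together. By Lemma \ref{mix}(a) and (b),
\begin{equation}\label{compare}
\|u_f-u_q\|\le d_{FR}(f,q)\le D_K(f,q)\le\tfrac{\pi}{2}\|u_f-u_q\| .
\end{equation}
For $K\succeq\G_f$ define
\begin{equation}\label{Lambda}
\Lambda_K(f,h)=\sup_{c\in\R^n}\{Q_f(h,c)-|c|_K^2\}\in[0,\infty].
\end{equation}
If $K\succ\G_f$, this equals $\|h\|_f^2+v_h^T(K-\G_f)^{-1}v_h$. The following lemma is the key step. It converts an arbitrary path into a residual one, with the same endpoints and within the same budget.

\begin{lemma}\label{counter}{\bf (Counterweight Lemma)}
Let $(p_t)$ be a path, and let $t\mapsto K_t\in\cK$ be measurable with $\G_{p_t}\preceq K_t$ for all $t$. Then
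\[
D^\perp_\cK(p_0,p_1)\le\int_0^1\Lambda_{K_t}(p_t,\dot p_t)^{1/2}\,dt .
\]
\end{lemma}

In words, the unused information $K_t-\G_{p_t}$ is stored in a distant Gaussian bump of very small mass and width. Moving this bump against the main body of the density cancels the cross-information. The bump is negligible in probability, but its contribution to the cFIM is of order one.

\subsection{The Global Decomposition and the Pythagorean Theorem}

\begin{theorem}\label{main}{\bf (Existence and Uniqueness of the Global Orthogonal Decomposition)}
Let $K\succ0$ and $f,q\in M_K$. There is exactly one vector $w=w_K(f,q)\in\R^n$ such that
\begin{equation}\label{pyth}
D_K(f,q)^2=w^TKw+D_K^\perp(f,\tau_{-w}q)^2 .
\end{equation}
For every other vector the right side is strictly larger. Moreover, $F(a)=D_K(f,\tau_aq)^2$ is differentiable on $\R^n$, and $w$ solves the normal equation
\begin{equation}\label{normal}
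Kw=\tfrac12\nabla F(0).
\end{equation}
\end{theorem}

The bounds $\G_f,\G_q\preceq K$ need not be strict. In particular, if $\G_q\preceq\G_f$ we may take $K=\G_f$, and the explainable term is exactly $w^T\G_fw$, as in \eqref{local}. For $n=1$ this covers every pair of pdfs, taken in a suitable order.

Next we consider how to compute the terms of \eqref{pyth}.

\begin{theorem}\label{explicit}{\bf (Analytic Form of the Two Components)}
Let $f,q\in M_K$ and $\omega=d_{FR}(f,q)/2$.
\begin{enumerate}
\item The residual distance is finite, and
\begin{equation}\label{dual}
D_K^\perp(f,q)^2=\max_{a\in\R^n}\{D_K(f,\tau_aq)^2-a^TKa\}.
\end{equation}
\item Suppose the Fisher-Rao geodesic from $f$ to $q$ stays in $M_K$, as it does when $\G_f,\G_q\preceq\cos^2(\omega/2)K$. Then $D_K(f,q)=d_{FR}(f,q)$ and, reading $\omega/\sin\omega$ as $1$ at $\omega=0$,
\[
w_K(f,q)=\frac{4\omega}{\sin\omega}\,K^{-1}\int\sqrt q\;\nabla\sqrt f\,dx .
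\]
\item If $\G_f,\G_q\preceq K/2$, then part 2 applies and
\[
D_K^\perp(f,q)^2=\max_{a\in\R^n}\Big\{4\arccos^2\Big(\int\sqrt{f(x)q(x+a)}\,dx\Big)-a^TKa\Big\}.
\]
If in addition $w=w_K(f,q)\neq0$, no residual path attains $D_K^\perp(f,\tau_{-w}q)$.
\end{enumerate}
\end{theorem}

Part 3 applies to any two elements of $M$ once $K$ is large enough. Hence the ordinary Fisher-Rao distance between any two of them splits exactly.

Call a path $(q_t)$ {\it regular at $f$ with velocity $h$} if $q_0=f$, the map $t\mapsto\sqrt{q_t}$ is $C^1$ in $L^2$, $\dot q_0=h$, and $\G_{q_t}\to\G_f$ as $t\downarrow0$. An example, for small $t$, is $f+th$ with $h\in C_c^\infty$ and $\int h=0$. Such $h$ are dense in $T_fM$.

\begin{corollary}\label{limit}{\bf (The Tangent Space Decomposition as a Limit)}
Let $(q_t)$ be regular at $f$ with velocity $h$. Choose $K_t\to\G_f$ such that $q_r\in M_{K_t}$ for $r\le t$, and put $w_t=w_{K_t}(f,q_t)$. Then $w_t/t\to\G_f^{-1}v_h$ as $t\downarrow0$. The three terms of \eqref{pyth}, divided by $t^2$, converge to the three terms of the Pythagorean identity in \eqref{local}.
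\end{corollary}

The Information Capture Ratio of \cite{CT} thus extends to pairs $f\ne q$ as $w^TKw/D_K(f,q)^2\in[0,1]$.

\begin{example}{\bf (The Gaussian Case)}\ \rm
Let $f=N(0,\Sigma)$, $K=\G_f=\Sigma^{-1}$, $q=\tau_af$ and $m=|a|_K>0$. Then $\cos\omega=e^{-m^2/8}$, and differentiating twice in $a$ gives
\[
\int(c\cdot\nabla u_f)(c\cdot\nabla u_q)=\big(|c|_K^2-\tfrac14(c^TKa)^2\big)\cos\omega\le|c|_K^2\cos\omega .
\]
Points of the geodesic have the form $\alpha u_f+\beta u_q$ with $\alpha,\beta\ge0$ and $\alpha^2+\beta^2+2\alpha\beta\cos\omega=1$. So the geodesic stays in $M_K$ for every $a$, and \eqref{normal} gives
\[
w=(\omega\cot\omega)\,a,\qquad \frac{w^T\G_fw}{d_{FR}(f,q)^2}=\frac{m^2/4}{e^{m^2/4}-1}.
\]
Put $b=a-w$. As $m\to0$ we have $|b|_K\sim m^3/12$, and \eqref{pyth} gives $D_K^\perp(f,\tau_bf)^2\sim m^4/8$. Hence
$D_K^\perp(f,\tau_bf)\sim8^{-1/2}(12|b|_K)^{2/3}$ as $b\to0$.
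\end{example}

\section{G-Entropy as a Coefficient of the Residual Metric}

This section treats a bound on the total information. For $\kappa>0$ take the budget $\{K\succeq0:\Tr K\le\kappa\}$. The corresponding set of pdfs is $M_\kappa=\{f\in M:H_G(f)\le\kappa\}$, and we denote its residual distance by $D_\kappa^\perp$.

\begin{definition}{\bf (The Relaxed Metric $g^\kappa$)}
For $f\in M_\kappa$ put
\[
g_f^\kappa(h,h)=g_f(h,h)+\frac{|v_h|^2}{\kappa-H_G(f)},
\]
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.
\end{definition}

\begin{theorem}\label{trace}{\bf (Metric Form of the Trace Theorem)}
For $f,q\in M_\kappa$,
\[
D_\kappa^\perp(f,q)=\inf\int_0^1g^\kappa_{p_t}(\dot p_t,\dot p_t)^{1/2}\,dt,
\]
where the infimum is over all paths in $M_\kappa$ from $f$ to $q$, residual or not. If $H_G(f)<\kappa$ and $(q_t)$ is regular at $f$ with velocity $h=w\cdot\nabla f+\varepsilon$ as in \eqref{local}, then
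\begin{equation}\label{inf}
\lim_{t\downarrow0}\frac{D_\kappa^\perp(f,q_t)^2}{t^2}
=g_f(\varepsilon,\varepsilon)+w^T\Big(\G_f+\frac{\G_f^2}{\kappa-\Tr(\G_f)}\Big)w .
\end{equation}
\end{theorem}

In finite dimensional sub-Riemannian geometry, the limit in \eqref{inf} is infinite in every non-horizontal direction. Here it is finite in all directions. Forbidding covariate motion only raises its price, by an amount inversely proportional to the unused G-entropy.

\section{A Sharp Covariate Cram\'er-Rao Bound}

Let $X_1,\dots,X_N$ be independent with pdf $p(\cdot-\theta)$, where the shape $p$ is a nuisance. If $p$ varies along a residual path, the nuisance score is orthogonal to the location score. This is Stein's condition \cite{Ste}. Up to the sign of the score, it is also the Geometric Alignment Postulate, under which \cite[Theorem 9]{CT} gives the lower bound $\G_f^{-1}$ for regular asymptotically linear estimators. We consider all estimators, and all residual perturbations of a given size.

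\begin{definition}{\bf (Residual Minimax Risk)}
For $f\in M_K$, $\rho\ge0$ and $c\in\R^n$, put
\[
\mathcal R_N=\inf_T\ \sup\Big\{N\,E_{\theta,p}(T-c\cdot\theta)^2:\ |\theta|\le1,\ p\in M_K,\ D_K^\perp(f,p)\le\rho/\sqrt N\Big\},
\]
where $T$ ranges over all estimators based on $X_1,\dots,X_N$.
\end{definition}

\begin{theorem}\label{crlb}{\bf (The Exact Covariate Minimax Bound)}
\[
\lim_{N\to\infty}\mathcal R_N=c^T\G_f^{-1}c+\rho^2\,c^T(\G_f^{-1}-K^{-1})\,c .
\]
\end{theorem}

For $\rho>0$, the Covariate CRLB is therefore the minimax risk for every $c$ if and only if $K=\G_f$. Otherwise a first-order bias remains, even though the nuisance is orthogonal along the whole path. As $K^{-1}\to0$ the limit tends to $(1+\rho^2)c^T\G_f^{-1}c$, the value familiar from unrestricted Hellinger neighbourhoods \cite{Be,Ri}.

\section{Conclusions and future research}

We have established three results.
\begin{enumerate}
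\item The orthogonal decomposition of \cite{CT} holds exactly for any two pdfs within an information bound, with a unique covariate vector.
\item Under a bound on the G-entropy, the residual distance is the path distance of the explicit metric $g^\kappa$.
\item The minimax cost of a residual nuisance is governed by $\G_f^{-1}-K^{-1}$.
\end{enumerate}

\subsection{Future Direction 1: Non-Commuting Transformations}
Our proofs use the invariance of $\G_f$ under translations. If scalings and rotations are added to $S$, the Gram matrix changes along the orbits. We do not know the form of \eqref{pyth} in that case.

\subsection{Future Direction 2: Tight Budgets}
When the Fisher-Rao geodesic leaves $M_K$, Theorem \ref{main} still holds, but we have no closed form for $D_K$. By Lemma \ref{mix}(a), $D_K^2$ is the value of a convex problem, which suggests a numerical approach.

\newpage
\section{Appendix: Proofs of Lemmas and Theorems}

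\pf{Lemma \ref{mix}}
\begin{enumerate}
\item[(a)] The functions $(y,z)\mapsto(\sqrt y-\sqrt z)^2$ and $(y,z)\mapsto z^2/y$ are jointly convex. The first gives absolute continuity of the mixture. Velocities are derivatives in $L^1$, so they combine linearly. The second then gives the inequalities for $Q$ and for $c^T\G c$.

\item[(b)] With $p_\sigma=(1-\sigma)f+\sigma q$ we have $\partial_\sigma(2\sqrt{p_\sigma})=(q-f)/\sqrt{p_\sigma}$. By the Cauchy-Schwarz inequality, $(\sqrt f+\sqrt q)^2\le p_\sigma/(\sigma(1-\sigma))$. This gives the stated bound, which is integrable in $\sigma$.

\item[(c)] Put $\psi=\sqrt q\in H^1$. Then $\tau_{\pm a}\psi=\psi\pm a\cdot\nabla\psi+o(|a|)$ in $L^2$. The map $(y,z)\mapsto\sqrt{(y^2+z^2)/2}$ is Lipschitz, so $\sqrt{q_a}=\sqrt{\psi^2+(a\cdot\nabla\psi)^2}+o(|a|)$ in $L^2$. Finally,
\[
0\le\sqrt{\psi^2+(a\cdot\nabla\psi)^2}-\psi\le|a|\min\{|\nabla\psi|,\ |a||\nabla\psi|^2/\psi\},
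\]
and the minimum tends to zero in $L^2$ by dominated convergence.\qed
\end{enumerate}

\pf{Lemma \ref{heat}}
Let $\varphi_r$ be the pdf of $N(0,r^2I)$.
\begin{enumerate}
\item[(a)] Let $X\sim f$ and $Y\sim\varphi_r$ be independent. If $c=a+b$, then
\[
c\cdot\nabla\log f^r(X+Y)=E[\,a\cdot\nabla\log f(X)+b\cdot\nabla\log\varphi_r(Y)\mid X+Y\,].
\]
Hence $c^T\G_{f^r}c\le a^T\G_fa+|b|^2/r^2$. The minimum over $a+b=c$ is $c^T(\G_f^{-1}+r^2I)^{-1}c$.

\item[(b)] A convolution is a mixture of translates. Absolute continuity and the inequality for $Q$ follow from Jensen's inequality, as in Lemma \ref{mix}(a). Since $p_t$ is continuous in $L^1$, the integrand of $\G_{p_t^r}$ is continuous in $t$ at each $x$. It is dominated by $p_t*(|\nabla\varphi_r|^2/\varphi_r)$, which is continuous in $t$ both pointwise and in $L^1$. Generalized dominated convergence gives the continuity of $\G_{p_t^r}$.

\item[(c)] Write $f^r=E\,\tau_{rZ}f$ with $Z\sim N(0,I)$. By Jensen's inequality,
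\[
\|u_{f^r}-u_{f^{r'}}\|^2\le E\|\tau_{rZ}u_f-\tau_{r'Z}u_f\|^2\le(r-r')^2H_G(f).
\]
Since $\nabla f\in L^1$, we have $\partial_rf^r+c\cdot\nabla f^r=E\,\tau_{rZ}((Z+c)\cdot\nabla f)$. Jensen's inequality bounds $Q$ by $E(Z+c)^T\G_f(Z+c)=c^T\G_fc+H_G(f)$.\qed
\end{enumerate}

\pf{Lemma \ref{counter}}
In Steps 1--4 we consider any path $(p_t)$, together with a $C^1$ family of positive definite matrices $R_t$ such that each $\G_{p_t}+R_t$ lies below some member of $\cK$. We prove that
\begin{equation}\label{ell}
D_\cK^\perp(p_0,p_1)\le\ell:=\int_0^1\big(\|\dot p_t\|_{p_t}^2+v_t^TR_t^{-1}v_t\big)^{1/2}dt .
\end{equation}
Note that $\ell<\infty$, because $|v_t|\le H_G(p_t)^{1/2}\|\dot p_t\|_{p_t}$. Fix $\eta>0$.

\begin{enumerate}
\item {\bf Attach the Counterweight.}
For $0<s\le1/2$ and $y\in\R^n$, identifying a normal law with its pdf, put
\[
z_t=-(1-s)\int_0^tR_\sigma^{-1}v_\sigma\,d\sigma,\qquad \gamma_t=\tau_{y+z_t}N(0,sR_t^{-1}).
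\]
Then $\G_{\gamma_t}=R_t/s$. The velocity of the centred family $N(0,sR_t^{-1})$ is an even function, hence orthogonal to $S$. Its squared norm is $\frac12\Tr((R_t^{-1}\dot R_t)^2)\le C$, with $C$ independent of $s$ and $y$. By (P2), the cross-information of $\gamma_t$ is $R_t\dot z_t/s=-(1-s)v_t/s$, and
\[
s\|\dot\gamma_t\|_{\gamma_t}^2\le v_t^TR_t^{-1}v_t+Cs .
\]
Let $P$ be the path from $p_0$ to $p_1$ made of three pieces:
\begin{align*}
&(1-\sigma)p_0+\sigma\gamma_0, &&\sigma\text{ from }0\text{ to }s;\\
&(1-s)p_t+s\gamma_t, &&t\text{ from }0\text{ to }1;\\
&(1-\sigma)p_1+\sigma\gamma_1, &&\sigma\text{ from }s\text{ to }0.
\end{align*}
By Lemma \ref{mix}(a), the cFIM of each point of $P$ is at most $\G_{p_t}+R_t$ for some $t$. So $P$ stays in $M_\cK$. By Lemma \ref{mix}(a) and (b), its speed has an integrable bound independent of $y$, and its length is at most $\ell+\sqrt{Cs}+4\sqrt2\arcsin\sqrt s$. Fix $s$ so that this is at most $\ell+\eta$.

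\item {\bf Send the Counterweight Away.}
At almost every fixed time we have $P=A+\tau_yB$ and $\dot P=\dot A+\tau_y\dot B$. Here $A$ and $B$ are positive, integrable and independent of $y$. The functions $\dot A/\sqrt A$, $\nabla A/\sqrt A$, $\dot B/\sqrt B$ and $\nabla B/\sqrt B$ are in $L^2$. Write
\[
\frac{\dot P}{\sqrt P}=\sqrt{\frac AP}\,\frac{\dot A}{\sqrt A}+\sqrt{\frac{\tau_yB}{P}}\;\tau_y\frac{\dot B}{\sqrt B}.
\]
As $|y|\to\infty$, $\tau_yB\to0$ in $L^1_{\rm loc}$, so $A/P\to1$ locally in measure. Likewise $B/\tau_{-y}P\to1$. Both ratios are at most $1$, and dominated convergence gives
\[
\dot P/\sqrt P=\dot A/\sqrt A+\tau_y(\dot B/\sqrt B)+o(1)\quad\text{in }L^2 .
\]
The same holds with $\nabla$ in place of the time derivative. Distant translates of an $L^2$ function tend weakly to zero. Hence the cross-information $V$ of $P$ satisfies
\[
V\longrightarrow\int\frac{\dot A\,\nabla A}{A}+\int\frac{\dot B\,\nabla B}{B}.
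\]
On the middle piece the limit is $(1-s)v_t-(1-s)v_t=0$. On the other two pieces $\dot A/A$ and $\dot B/B$ are constant in $x$, so both integrals vanish. The speed bound of Step 1 and dominated convergence in time now give $\int|V|\,dt\to0$.

\item {\bf Make the Path Exactly Residual.}
The set $\{p_t\}$ is compact in $L^1$, so some ball, of radius $L$ say, has $p_t$-mass at least $1/2$ for all $t$. It then has $P$-mass at least $1/4$, at all times and for all $y$. For a unit vector $e$, the pdf of $e\cdot X$ under $P$ is bounded by $\frac12\int|e\cdot\nabla P|\le\frac12(e^T\G_Pe)^{1/2}$. It follows that $\G_P\succeq(4L)^{-2}I$.

Parametrize $P$ by $[0,1]$ and put $b_t=-\int_0^t\G_{P_\sigma}^{-1}V_\sigma\,d\sigma$. By (P2), the velocity of $\tau_{b_t}P_t$ is a translate of the orthogonal projection of $\dot P_t$ onto $S^\perp$. This path is residual and no longer than $P$. By Step 2, $b_1\to0$ as $|y|\to\infty$. We have thus found a residual path in $M_\cK$, of length at most $\ell+\eta$, from $p_0$ to $\tau_bp_1$ for some $b$ with $|b|\le\eta$.

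\item {\bf Correct the Endpoint.}
If $b\ne0$, apply Steps 1--3 to the path $\tau_{(1-t)b}p_1$, with the constant matrix $R_1$ and the tolerance $|b|/2$. For this path the integral in \eqref{ell} is at most $C'|b|$, where $C'$ depends only on $\G_{p_1}$ and $R_1$. We obtain a residual path from $\tau_bp_1$ to $\tau_{b'}p_1$, with $|b'|\le|b|/2$ and length at most $(C'+1)|b|$. Repeating this and using (P3) gives
\[
D_\cK^\perp(p_0,p_1)\le\ell+\eta+2(C'+1)\eta .
\]
Letting $\eta\to0$ proves \eqref{ell}.

\item {\bf Smooth a General Path.}
Now let $(p_t)$ and $K_t$ be as in the lemma. Fix $r>0$ and write $\Gamma_t=\G_{p_t^r}$. By Lemma \ref{heat}, $\Gamma_t$ is continuous, so $\G_{p_t}\succeq\Gamma_t\succeq\lambda I$ for some $\lambda>0$. The function $x\mapsto r^2x^2/(1+r^2x)$ increases on $(0,\infty)$. Lemma \ref{heat}(a) therefore gives
\[
K_t-\Gamma_t\succeq\G_{p_t}-(\G_{p_t}^{-1}+r^2I)^{-1}\succeq\lambda'I,\qquad \lambda'=\frac{r^2\lambda^2}{1+r^2\lambda}.
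\]
Extend $K_t$ and $\Gamma_t$ outside $[0,1]$ by their endpoint values. Let $K_t^j$ and $\Gamma_t^j$ be their mollifications in $t$ at scale $1/j$. Then $K_t^j\in\cK$ by convexity, and $\epsilon_j=\sup_t\|\Gamma_t^j-\Gamma_t\|_{\rm op}\to0$. Put $R_t^j=K_t^j-\Gamma_t^j-\epsilon_jI$. For large $j$,
\[
R_t^j\succeq\tfrac12\lambda'I,\qquad \Gamma_t+R_t^j\preceq K_t^j ,
\]
and $R_t^j\to K_t-\Gamma_t$ for almost every $t$. Apply \eqref{ell} to $(p_t^r)$ and $R^j$, and let $j\to\infty$. Dominated convergence and Lemma \ref{heat}(b) yield
\begin{equation}\label{smoothed}
D_\cK^\perp(p_0^r,p_1^r)\le\int_0^1\Lambda_{K_t}(p_t^r,\dot p_t^r)^{1/2}dt\le\int_0^1\Lambda_{K_t}(p_t,\dot p_t)^{1/2}dt .
\end{equation}

\item {\bf Remove the Smoothing.}
Let $f\in M$ with $\G_f\preceq K\in\cK$. By Lemma \ref{heat}(a) and (c), the path $f^\sigma$, $0\le\sigma\le\sqrt3\,r$, lies in $M_K$ and has $\Lambda_K\le H_G(f)$. Since $(f^{\sqrt3r})^r=f^{2r}$, applying \eqref{smoothed} to this path gives $D_\cK^\perp(f^r,f^{2r})\le r\sqrt{3H_G(f)}$. Summing over dyadic scales and using (P3), we get
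\begin{equation}\label{ends}
D_\cK^\perp(f,f^r)\le r\sqrt{3H_G(f)} .
\end{equation}
Use \eqref{ends} for $p_0$ and $p_1$, combine it with \eqref{smoothed}, and let $r\to0$.\qed
\end{enumerate}

\pf{Theorem \ref{main}}
By (P1), both squared distances are infima of energies.
\begin{enumerate}
\item {\bf Add a Uniform Translation.}
Let $(p_t)$ be a path in $M_K$ with energy $E$, and put $\bar v=\int_0^1v_t\,dt$. By (P2) and \eqref{Q}, the path $\tau_{ta}p_t$ has energy
\begin{equation}\label{energy}
E+2a\cdot\bar v+\int_0^1a^T\G_{p_t}a\,dt\ \le\ E+2a\cdot\bar v+|a|_K^2 .
\end{equation}
Apply this, with $a+w$ in place of $a$, to residual paths from $f$ to $\tau_{-w}q$. We obtain
\begin{equation}\label{easy}
F(a)\le D_K^\perp(f,\tau_{-w}q)^2+|a+w|_K^2\qquad\text{for all }a,w\in\R^n .
\end{equation}
With $a=0$, this shows that the right side of \eqref{pyth} is never smaller than the left.

Now take paths $p^j$ in $M_K$ from $f$ to $q$ with energies $E_j\to F(0)$. Since $|\bar v_j|^2\le E_j\Tr K$, we may assume that $\bar v_j\to v$. Then \eqref{energy} gives
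\begin{equation}\label{super}
F(a)\le F(0)+2a\cdot v+|a|_K^2\qquad\text{for all }a .
\end{equation}

\item {\bf Prove Differentiability by Mixing.}
The average of a path from $f$ to $\tau_aq$ and a path from $f$ to $\tau_{-a}q$ joins $f$ to $q_a=(\tau_aq+\tau_{-a}q)/2$. By Lemma \ref{mix}(a),
\[
2D_K(f,q_a)^2\le F(a)+F(-a).
\]
By Lemma \ref{mix}(c) and \eqref{compare}, $D_K(q_a,q)=o(|a|)$. Hence $F(a)+F(-a)\ge2F(0)-o(|a|)$. Bounding $F(-a)$ by \eqref{super} gives
\[
F(a)\ge F(0)+2a\cdot v-o(|a|).
\]
Together with \eqref{super}, this shows that $F$ is differentiable at $0$ with $\nabla F(0)=2v$. Replacing $q$ by its translates gives differentiability everywhere.

\item {\bf Prove Continuity of the Residual Distance.}
By Lemma \ref{heat}(a), $\G_{q^r}\prec K$ for $r>0$. Lemma \ref{counter}, applied to $\tau_{tb}q^r$, gives $D_K^\perp(q^r,\tau_bq^r)\le C_r|b|$. With \eqref{ends},
\[
D_K^\perp(q,\tau_bq)\le2r\sqrt{3H_G(q)}+C_r|b| .
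\]
Since $r$ is arbitrary, $D_K^\perp(q,\tau_bq)\to0$ as $b\to0$.

\item {\bf Existence.}
Take $p=p^j$ and put $a_t=\int_0^tK^{-1}v_\sigma\,d\sigma$, so that $v_t=K\dot a_t$. For every $c$,
\begin{align*}
Q_{p_t}(\dot p_t,c-\dot a_t)-|c|_K^2
&\le\|\dot p_t\|_{p_t}^2+2(c-\dot a_t)^TK\dot a_t+|c-\dot a_t|_K^2-|c|_K^2\\
&=\|\dot p_t\|_{p_t}^2-|\dot a_t|_K^2 .
\end{align*}
By (P2), the last expression bounds $\Lambda_K$ along the path $\tau_{-a_t}p_t$. Put $w_j=a_1=K^{-1}\bar v_j$. Lemma \ref{counter} and two uses of the Cauchy-Schwarz inequality give
\[
D_K^\perp(f,\tau_{-w_j}q)^2\le E_j-\int_0^1|\dot a_t|_K^2\,dt\le E_j-|w_j|_K^2 .
\]
Let $j\to\infty$ and use Step 3. For $w=K^{-1}v$ we get $D_K^\perp(f,\tau_{-w}q)^2\le F(0)-|w|_K^2$. In view of Steps 1 and 2, this $w$ satisfies \eqref{pyth} and \eqref{normal}.

\item {\bf Uniqueness.}
If $w'$ satisfies \eqref{pyth}, then \eqref{easy} reads $F(a)\le F(0)+2a^TKw'+|a|_K^2$ for all $a$. Differentiability forces $2Kw'=\nabla F(0)$, so $w'=w$.\qed
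\end{enumerate}

\pf{Theorem \ref{explicit}}
\begin{enumerate}
\item {\bf The Dual Formula.}
The function $F$ is differentiable, and it is bounded by \eqref{compare}. So $F(a)-|a|_K^2$ has a maximizer $a^*$, and $\nabla F(a^*)=2Ka^*$. By \eqref{normal}, $w_K(f,\tau_{a^*}q)=a^*$. For this pair, \eqref{pyth} reads $F(a^*)=|a^*|_K^2+D_K^\perp(f,q)^2$, which is \eqref{dual}.

\item {\bf The Closed Form.}
The case $f=q$ is trivial. Otherwise $0<\omega<\pi/2$, and the geodesic is
\[
u_t=\alpha_tu_f+\beta_tu_q,\qquad \alpha_t=\frac{\sin((1-t)\omega)}{\sin\omega},\quad \beta_t=\frac{\sin(t\omega)}{\sin\omega}.
\]
We have $\alpha_t+\beta_t\le1/\cos(\omega/2)$. The triangle inequality for $\|c\cdot\nabla u_t\|$ then gives the stated sufficient condition. If the geodesic stays in $M_K$, it minimizes the energy there, so $D_K(f,q)=d_{FR}(f,q)$. Integration by parts shows that its cross-information is the constant
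\[
v_t=(\alpha_t\dot\beta_t-\dot\alpha_t\beta_t)\int u_q\nabla u_f=\frac{4\omega}{\sin\omega}\int\sqrt q\,\nabla\sqrt f .
\]
Taking every $p^j$ in the proof of Theorem \ref{main} to be this geodesic gives $Kw=v_t$.

\item {\bf The Case $\G_f,\G_q\preceq K/2$.}
Since $\cos^2(\omega/2)>1/2$ for any two pdfs in $M$, part 2 applies to every pair $(f,\tau_aq)$. Thus \eqref{dual} takes the stated form. Moreover, the cFIM is strictly below $K$ along the geodesic from $f$ to $q$.

Suppose a residual path $(p_t)$ of constant speed attains $D_K^\perp(f,\tau_{-w}q)$. By \eqref{energy} and \eqref{pyth}, the path $\tau_{tw}p_t$ joins $f$ to $q$ with energy
\[
d_{FR}(f,q)^2-\int_0^1w^T(K-\G_{p_t})w\,dt .
\]
It must then be the geodesic, and the integral must vanish. This forces $w=0$.\qed
\end{enumerate}

\pf{Corollary \ref{limit}}
Put $u_t=2\sqrt{q_t}$. For each $c$,
\begin{equation}\label{first}
t^{-2}\|\tau_{tc}u_t-u_0\|^2\to Q_f(h,c).
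\end{equation}
The distance $D_{K_t}(f,q_t)$ lies between $\|u_t-u_0\|$ and $\int_0^t\|\dot u_r\|\,dr$, so $D_{K_t}(f,q_t)/t\to\|h\|_f$. By \eqref{pyth}, $w_t/t$ is bounded. Let $w_*$ be a limit point. By \eqref{compare} and \eqref{super},
\[
\|\tau_{tc}u_t-u_0\|^2\le D_{K_t}(f,q_t)^2+2t\,c^TK_tw_t+t^2|c|_{K_t}^2 .
\]
Divide by $t^2$ and use \eqref{first} and \eqref{Q}. We get $c\cdot v_h\le c^T\G_fw_*$ for all $c$, so $\G_fw_*=v_h$. Two terms of \eqref{pyth} therefore converge as claimed, and hence so does the third.\qed

\pf{Theorem \ref{trace}}
\begin{enumerate}
\item {\bf Equality of the Distances.}
The $g^\kappa$-length of a residual path is its Fisher-Rao length, so the infimum is at most $D_\kappa^\perp$. Conversely, given a path in $M_\kappa$, put
\[
K_t=\G_{p_t}+(\kappa-H_G(p_t))\,\frac{v_tv_t^T}{|v_t|^2},
\]
and put $K_t=\G_{p_t}$ where $v_t$ is zero or undefined. Then $\Tr K_t\le\kappa$. By \eqref{Q} and \eqref{Lambda}, $\Lambda_{K_t}(p_t,\dot p_t)=g_{p_t}^\kappa(\dot p_t,\dot p_t)$. Lemma \ref{counter} gives the reverse inequality.

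\item {\bf The Upper Bound in \eqref{inf}.}
Since $v_h=\G_fw$, the right side of \eqref{inf} is $g_f^\kappa(h,h)$. Put $u_t=2\sqrt{q_t}$. As $t\downarrow0$, we have $\dot u_t\to\dot u_0$ strongly and $\nabla u_t\to\nabla u_0$ weakly in $L^2$, so $v_t\to v_h$. Also $H_G(q_t)\to H_G(f)<\kappa$. Thus $g^\kappa_{q_t}(\dot q_t,\dot q_t)\to g_f^\kappa(h,h)$, and Step 1 gives the upper bound.

\item {\bf The Lower Bound in \eqref{inf}.}
Fix $c$ and put $B=|c|^2I-cc^T\succeq0$. The functional $\Tr(B\G_p)=\|B^{1/2}\nabla u_p\|^2$ is lower semicontinuous under $L^2$ convergence of $u_p$, by Plancherel's theorem and Fatou's lemma. Hence, as $u_p\to u_f$ with $p\in M_\kappa$,
\[
c^T\G_pc=|c|^2H_G(p)-\Tr(B\G_p)\le c^T\G_fc+(\kappa-H_G(f))|c|^2+o(1).
\]
Choose a residual path in $M_\kappa$ from $f$ to $q_t$ with energy at most $D_\kappa^\perp(f,q_t)^2+t^3$. By Step 2 it stays within distance $O(t)$ of $f$, so the last bound holds uniformly along it. Add a uniform translation by $tc$. By (P2) and \eqref{Q},
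\[
\|\tau_{tc}u_t-u_0\|^2\le D_\kappa^\perp(f,q_t)^2+t^2\big(c^T\G_fc+(\kappa-H_G(f))|c|^2+o(1)\big).
\]
By \eqref{first}, the lower limit in \eqref{inf} is at least $\|h\|_f^2+2c\cdot v_h-(\kappa-H_G(f))|c|^2$. The maximum over $c$ is $g_f^\kappa(h,h)$.\qed
\end{enumerate}

\pf{Theorem \ref{crlb}}
We may assume $c\ne0$. Write $\G=\G_f$, $\Delta=\G^{-1}-K^{-1}\succeq0$ and $\delta=\rho/\sqrt N$. Call $p\in M_K$ admissible if $D_K^\perp(f,p)\le\delta$. For such $p$,
\begin{equation}\label{near}
\textstyle\int|p-f|\le\|u_p-u_f\|\le\delta .
\end{equation}
\begin{enumerate}
\item {\bf Find Admissible Translates.}
Let $b=\Delta\xi$ with $\xi\in\R^n$. Along the path $\tau_{tb}f$ we have $\Lambda_K=\sup_x\{|b+x|_\G^2-|x|_K^2\}$. This concave quadratic is stationary at $x=K^{-1}\xi$, where it equals $\xi^T\Delta\xi$. Take $\xi=\delta c/\sqrt{c^T\Delta c}$, or $\xi=0$ if $c^T\Delta c=0$. By Lemma \ref{counter}, both $\tau_bf$ and $\tau_{-b}f$ are admissible, and $(c\cdot b)^2=\delta^2c^T\Delta c$.

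\item {\bf The Lower Bound.}
Let $|\mu|\le1/2$, and let $N$ be so large that $|b|\le1/2$. The two parameter values $(\theta,p)=(\mu\pm b,\tau_{\pm b}f)$ both produce the pdf $f(\cdot-\mu)$. The average of their risks is
\[
E_{\mu,f}(T-c\cdot\mu)^2+(c\cdot b)^2 .
\]
We use the van Trees inequality \cite{GL}. In a smooth one-parameter location family with information $I_0$ per observation, the quadratic Bayes risk is at least $1/(NI_0+J)$ for any smooth compactly supported prior with finite Fisher information $J$. Apply it to $\mu=t\,\G^{-1}c$, with a fixed prior supported where $|\mu|\le1/2$. Here $I_0=c^T\G^{-1}c$ and $c\cdot\mu=I_0t$. Hence
\[
\mathcal R_N\ge\frac{NI_0^2}{NI_0+J}+\rho^2c^T\Delta c\ \longrightarrow\ c^T\G^{-1}c+\rho^2c^T\Delta c .
\]

\item {\bf Bound the Bias.}
For admissible $p$ put $z=\sqrt N(u_p-u_f)$ and $y=\G^{-1}\int z\nabla u_f$. By \eqref{near}, $y$ is bounded. We claim that, uniformly in $p$,
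\begin{equation}\label{bias}
(c\cdot y)^2\le\rho^2c^T\Delta c+o(1).
\end{equation}
By \eqref{compare} and \eqref{dual}, $\|u_p-\tau_{-a}u_f\|^2\le\delta^2+|a|_K^2$. Taking $a=x/\sqrt N$ with $x$ fixed gives $\|z+x\cdot\nabla u_f\|^2\le\rho^2+|x|_K^2+o(1)$. Project onto the span of the $\partial_ju_f$. Every limit point $y_*$ of $y$ along an admissible sequence then satisfies
\[
|y_*+x|_\G^2\le\rho^2+|x|_K^2\qquad\text{for all }x .
\]
For $\lambda\in\R$ the left side is at least $2\lambda c\cdot(y_*+x)-\lambda^2c^T\G^{-1}c$. With $x=\lambda K^{-1}c$ we get $2\lambda c\cdot y_*\le\rho^2+\lambda^2c^T\Delta c$ for all $\lambda$. This proves \eqref{bias}.

\item {\bf Construct an Estimator.}
We use the classical one-step construction with sample splitting. Let $\phi^*=-c^T\G^{-1}\nabla\log f$ and fix $\eta>0$. Choose $\phi$, a constant plus a $C_c^\infty$ function, such that
\[
\int\phi f=0,\qquad -\int\phi\,\nabla f=c,\qquad \|\phi-\phi^*\|_{L^2(f)}\le\eta .
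\]
This is possible because such functions form a dense subspace of $L^2(f)$, and $\phi^*$ satisfies the finitely many continuous linear constraints. Note that $\int f\nabla\phi=c$.

From the first $N_0=\lfloor N^{2/3}\rfloor$ observations, let $\tilde\theta_j$ be the sample median of coordinate $j$ minus its median under $f$, clipped to $[-1,1]$. Put $d=\tilde\theta-\theta$, so that $|d_j|\le2$. The marginal pdfs of $f$ are bounded below on compact sets. By \eqref{near} and Hoeffding's inequality, there is $\beta>0$, depending only on $f$, with
\[
\Pr(|d_j|>x)\le2e^{-2N_0\beta^2x^2}\qquad\text{for }\delta/\beta\le x\le2 .
\]
Thus $E|d|^4=O(N^{-4/3})$ uniformly in $(\theta,p)$. Define
\[
T=c\cdot\tilde\theta+\frac1{N-N_0}\sum_{i>N_0}\phi(X_i-\tilde\theta).
\]

\item {\bf The Upper Bound.}
Condition on $d$. By Taylor's formula and \eqref{near}, $T-c\cdot\theta$ has mean $\int\phi p+O(|d|N^{-1/2}+|d|^2)$. Its variance is at most $(\int\phi^2f+O(|d|+N^{-1/2}))/(N-N_0)$. Since $\int\phi p=O(N^{-1/2})$, it follows that, uniformly in $(\theta,p)$,
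\[
N\,E_{\theta,p}(T-c\cdot\theta)^2\le\int\phi^2f+N\Big(\int\phi p\Big)^2+o(1).
\]
We have $p-f=z\sqrt{f/N}+z^2/(4N)$ and $\phi^*\sqrt f=-c^T\G^{-1}\nabla u_f$. Hence
\[
\sqrt N\,\Big|\int\phi p\Big|\le|c\cdot y|+\eta\rho+O(N^{-1/2}).
\]
By \eqref{bias},
\[
\limsup_{N\to\infty}\mathcal R_N\le\big(\sqrt{c^T\G^{-1}c}+\eta\big)^2+\rho^2\big(\sqrt{c^T\Delta c}+\eta\big)^2 .
\]
Letting $\eta\to0$ completes the proof.\qed
\end{enumerate}

\end{document}
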